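\documentclass[a4paper,USenglish,numberwithinsect]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}}

\title{Deciding Locality in Time and Space: Undecidability, Hierarchies, and Critical Ratios}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
For a fixed horizon $T$, exhaustive search finds the best regular time-local online algorithm for a local optimization problem. We ask what can be decided when $T$ is not given, and we ask the same about distributed algorithms on directed cycles with inputs. We consider min-sum problems over finite alphabets, with nonnegative rational or infinite costs, in which every input is feasible.

For every rational $c>1$, it is undecidable whether a $c$-competitive deterministic time-local algorithm exists. It is also undecidable whether $c$-approximation on cycles takes $O(1)$ or $\Theta(n)$ rounds, which answers a question of Boudier, Kuhn, Modanese, Stimpert, and Suomela. For every rational $\kappa\ge1$, some problem has optimal time-local ratio $c+\Theta(T^{-\kappa})$, and some problem has round complexity $\Theta(n^{1/\kappa})$. Gap theorems show that, at a rational ratio, regular time-local algorithms admit no superpolynomial convergence short of reaching that ratio, and no deterministic round complexity lies between $\omega(\log^*n)$ and $n^{o(1)}$.

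On cycles, these phenomena are confined to one \emph{critical ratio} per problem. Every larger ratio takes $O(\log^*n)$ rounds, and every smaller ratio takes $\Omega(n)$ rounds for infinitely many $n$. For each rational ratio other than the critical one, we can decide which case holds and synthesize the fast algorithm when it exists.
\end{abstract}

\section{Introduction}

A time-local online algorithm computes each output from the last $T$ inputs. Pacut et al.~\cite{PPR} introduced these algorithms together with the class of \emph{local optimization problems}, which covers both online problems and graph problems on labeled paths. They showed that for each given $T$, an optimal regular (that is, clockless) algorithm can be synthesized by computer.

A designer, however, usually starts from a target ratio and does not know which horizon it requires. This leads to three questions.

\subparagraph*{Synthesis Without a Horizon.}
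We can run the synthesis for $T=1,2,3,\dots$ until the target is met. Can we tell when to give up?

\subparagraph*{The Value of a Longer Memory.}
The best ratio improves as $T$ grows. Which rates of improvement are possible?

\subparagraph*{Optimization on Labeled Cycles.}
On cycles, locally checkable problems with inputs have complexity $O(1)$, $\Theta(\log^*n)$, or $\Theta(n)$, and the complexity is decidable~\cite{BBC}. The same holds for approximating local optimization problems without inputs~\cite{BKM}. Boudier et al.~\cite[Section~1.8]{BKM} ask whether decidability survives when optimization and inputs are combined.

\subsection{Model: Local Optimization in Time and Space}

\subparagraph*{Problems.}
A \emph{problem} $\Pi$ consists of finite sets $X$ and $Y$, an integer $r\ge1$, and a local cost function $v$ with values in $\mathbb Q_{\ge0}\cup\{\infty\}$. The cost of an output $y\in Y^n$ on an input $x\in X^n$ is
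\[
\sum_{i=1}^n v(x_{i-r},\dots,x_i,\,y_{i-r},\dots,y_i),
\]
and $\OPT(x)$ is the minimum cost. In the \emph{temporal} setting, $x_i=y_i=\bot$ for $i<1$. In the \emph{spatial} setting, indices are taken modulo $n$. Throughout, we assume that $\OPT(x)<\infty$ for every input.

\subparagraph*{Time-Local Algorithms.}
All online algorithms in this paper are deterministic. A \emph{clocked} algorithm with horizon $T$ outputs $y_i=A_i(x_{i-T},\dots,x_{i-1})$. It is \emph{regular} if $A_i$ does not depend on $i$. It is \emph{$c$-competitive} if its cost is at most $c\cdot\OPT(x)+O(1)$, where the constant is independent of $x$. We write $c_\Pi(T)$ for the best ratio of a regular algorithm with horizon $T$.

\subparagraph*{Distributed Algorithms.}
We use the \local{} model on directed cycles. Nodes know $n$ and have distinct identifiers from $\{1,\dots,n^2\}$. After $T$ rounds, a node knows everything within distance $T$. A \emph{$c$-approximation} has cost at most $c\cdot\OPT(x)$. Randomized algorithms have private random bits and succeed with probability $1-o(1)$.

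\subparagraph*{The State Graph.}
Let $Q$ be the set of $r$-tuples of input--output pairs, called \emph{states}. Each finite value of $v$ is an arc between two states, and this arc \emph{reads} the newest input. Feasible solutions are the walks that read $x$. In the temporal setting they start at the all-$\bot$ state, and in the spatial setting they are closed. When studying a general problem, we scale the arc costs to integers in $[0,W]$, where $W\ge1$. A cycle length $n$ is \emph{admissible} if $|Q|!$ divides $n$.

\subsection{Contributions}

\subparagraph*{Locality Is Undecidable.}
Synthesis has no general stopping rule, and the question of Boudier et al.\ has a negative answer.

\begin{theorem}\label{thm:undecidable}
Fix a rational $c>1$. The following questions about a given problem are undecidable, even if $r=1$ and all costs are positive or infinite.
\begin{enumerate}
\item[(a)] Is there a $c$-competitive regular time-local algorithm? This remains undecidable for clocked algorithms, and under the promise that the infimum of the ratios of all online algorithms is $c$.
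\item[(b)] Does $c$-approximation on cycles take $O(1)$ rounds or $\Theta(n)$ rounds, given that one of the two holds?
\end{enumerate}
\end{theorem}

\subparagraph*{Every Rational Exponent Occurs.}
In place of three complexity classes, we find a dense hierarchy.

\begin{theorem}\label{thm:hierarchy}
Let $c>1$ and $\kappa\ge1$ be rational.
\begin{enumerate}
\item[(a)] Some problem has $c_\Pi(T)=c+\Theta(T^{-\kappa})$, and the same trade-off for clocked algorithms.
\item[(b)] For some problem, $c$-approximation on cycles takes $\Theta(n^{1/\kappa})$ rounds, with or without randomness.
\end{enumerate}
\end{theorem}

\subparagraph*{The Hierarchies End at Polynomials.}
The next theorem excludes, for example, the trade-off $c+2^{-T}$ and the deterministic round complexity $\Theta(\log n)$.

\begin{theorem}\label{thm:gap}
For every problem and every rational $c\ge1$ there is a constant $K$ such that the following hold.
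\begin{enumerate}
\item[(a)] Either some regular time-local algorithm is $c$-competitive, or $c_\Pi(T)\ge c+T^{-K}$ for all $T\ge2$.
\item[(b)] Deterministic $c$-approximation on cycles either takes $O(\log^*n)$ rounds, or requires $n^{1/K}$ rounds for all large admissible $n$.
\end{enumerate}
\end{theorem}

\subparagraph*{Synthesis Works at All Ratios but One.}
Our main positive result locates the undecidability on cycles. It allows both zero costs and infinite costs.

\begin{theorem}\label{thm:critical}
Every problem has a \emph{critical ratio} $c^*\in[1,\infty]$ on cycles with the following properties.
\begin{enumerate}
\item[(a)] For $c>c^*$, a deterministic algorithm finds a $c$-approximation in $O(\log^*n)$ rounds.
\item[(b)] For $1\le c<c^*$, every randomized $c$-approximation algorithm needs $\Omega(n)$ rounds for admissible $n$.
\item[(c)] Given the problem and a rational $c\ge1$ with $c\ne c^*$, one can decide which case holds, and construct the algorithm in case (a).
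\end{enumerate}
\end{theorem}

\subsection{Prior Work on Synthesis and Classification}

The closest results are the fixed-horizon synthesis of~\cite{PPR} and the classifications in~\cite{BBC,BKM}. From Chang and Pettie~\cite{CP} and Balliu et al.~\cite{BBC} we take the idea of pumping an input until a sublinear algorithm commits to a state in its middle. Their pumping preserves feasibility. Ours must also control costs, even when the optimum is far smaller than $n$. The hardness proof in~\cite{BBC} makes nodes either expose an error in an encoded computation or transmit a bit, and Section~\ref{sec:guess} follows this pattern.

Our state graphs are weighted automata, whose connection to online algorithms was studied by Aminof et al.~\cite{AKL}. Krob~\cite{Krob} proved that comparing such automata is undecidable. Section~\ref{sec:encoding} adapts the later counter-machine proofs of his theorem; see~\cite{ABK,DGM}. Letting one player spell out a computation is a known way to prove undecidability for games with imperfect information~\cite{DDG}, and it carries over to regret minimization~\cite{HPR}. Those results concern strategies that can remember a deviation forever. Our algorithms forget every deviation after $T$ steps.

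Colcombet and Daviaud~\cite{CD} showed that approximate comparison of distance automata is decidable, and Daviaud et al.~\cite{DGM} showed that the tropical joint spectral radius is approximable but not exactly computable. These results evaluate given automata, whereas $c^*$ is an infimum over algorithms of unbounded radius. Our Lemma~\ref{lem:scaling} follows the approach of~\cite{CD}, which approximates long products with factorization forests~\cite{Simon}.

\section{Encoding Computations in Costs}\label{sec:encoding}

In this section we build the gadget behind Theorems~\ref{thm:undecidable} and~\ref{thm:hierarchy}.

\subparagraph*{Register Machines.}
A \emph{machine} has a finite control and registers $z_1,\dots,z_k$, initially zero. An \emph{instruction} names the next control state and simultaneously assigns $z_i\gets a_iz_{j_i}+b_i$ for all $i$, with integers $a_i\ge0$ and $b_i$. The instruction to execute is determined by the control state and by which registers are zero. Our machines run forever and keep their registers nonnegative.

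\subparagraph*{Transcripts.}
The configuration after $t$ steps is written as the \emph{block}
\[
w_t=I_t\;1^{z_1}\diamond_1 1^{z_2}\diamond_2\cdots1^{z_k}\diamond_k,
\]
where $I_t$ is the instruction just executed and $I_0=\#$. Instructions and $\#$ are called \emph{heads}. The \emph{transcript} is the infinite word $w=w_0w_1\cdots$, and $\Sigma$ is the finite alphabet of heads, separators, and the letter $1$. Each block determines all later blocks.

For $s\ge1$, let $h_s$ be the shortest prefix $w_0\cdots w_t$ in which some register exceeds $s$. If there is none, let $h_s=w$. Put $N(s)=|h_s|$, possibly infinite, and let $\Lambda(s)$ be twice the maximum length of a block of $h_s$. Then $\Lambda(s)=O(s)$. If $h_s$ is finite, its blocks are distinct, since otherwise its last block would have occurred earlier.

\begin{lemma}\label{lem:machines}
For every rational $\kappa\ge1$, some machine has $N(s)=\Theta(s^\kappa)$. From a two-counter program one can construct a machine such that $N(s)=\infty$ for some $s$ if the program halts, and $N(s)=\Theta(s)$ otherwise.
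\end{lemma}
\begin{proof}
Write $\kappa=(a+b)/a$ with integers $a\ge1$ and $b\ge0$. In stage $j$, the machine holds $2^j$ and $2^{aj}$ in two registers and runs $b$ nested loops of $2^j$ iterations each. The stage has $\Theta(2^{bj})$ blocks of length $\Theta(2^{aj})$, so $N(s)=\Theta(s^\kappa)$.

For the second claim, simulate the program and also execute $z_3\gets2z_3+1$ in every step. When the program halts, freeze all registers. If it never halts, then $|w_t|=\Theta(2^t)$ and $N(s)=\Theta(s)$.
\end{proof}

\subparagraph*{The Auditor.}
We use a nondeterministic finite automaton over $\Sigma$ whose transitions have integer \emph{gains}, of absolute value at most some $G\ge1$. It has an \emph{idle} state with a loop of gain zero for every letter. An \emph{audit} is a walk that leaves the idle state and ends no later than its first return. It is \emph{finished} if it returns.

\begin{lemma}\label{lem:auditor}
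For every machine one can construct such an automaton with the following properties.
\begin{enumerate}
\item[(A1)] An audit first reads a head. After that it reads no $\#$ and at most one more head.
\item[(A2)] A finished audit that reads a factor of $w$ has gain at most $0$.
\item[(A3)] Let $u$ be a nonempty proper prefix of $h_s$, and let $a\ne\#$ differ from the next letter of $h_s$. Then a finished audit of gain at least $1$ and length at most $\Lambda(s)$ reads a suffix of $ua$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{syntax audit} reads a nonempty prefix of a well-formed block and then a wrong letter other than $\#$, and gains $1$. A letter is wrong if it violates the block format, if it is a $1$ in a block headed by $\#$, or if it follows a complete block and is not the instruction prescribed for that block. A finite automaton can check these conditions.

The other audits guess an instruction $I$ and a register $i$. They read a complete block with values $z_1,\dots,z_k$, then $I$, and continue into the $i$th run of ones in the next block. Let $z'$ be the number of ones that they read in this run. An \emph{overflow audit} stops on one of these ones and gains $z'-(a_iz_{j_i}+b_i)$. An \emph{underflow audit} stops on $\diamond_i$ and gains $(a_iz_{j_i}+b_i)-z'$. Both gains are sums of constant contributions of the letters.

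Properties (A1) and (A2) are immediate. In (A3), the letter $a$ is syntactically wrong, or extends a run that should end, or ends a run too early. The corresponding audit gains at least $1$ and starts in the current or the previous block.
\end{proof}

\section{Time-Local Algorithms}

We first turn a machine into an online problem whose trade-off is governed by $N$. Then we prove the gap for arbitrary problems.

\subsection{The Prediction Problem}

Fix a machine and a rational $c>1$, and let $B=(3cG+1)/(c-1)$. The inputs are letters of $\Sigma$. The output at step $i$ consists of a \emph{prediction} $p_i\in\Sigma$, a \emph{mode} (full or discount), and an auditor state. Step $i$ is a \emph{surprise} if $x_i\ne p_i$, except that $x_i=\#$ is never a surprise for $i>1$.

Infinite costs enforce two rules. The auditor states must form a walk from the idle state that reads the input. Discount mode is allowed only after a surprise or after another discounted step.

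A step costs $cB$ in full mode and $B$ in discount mode, minus the gain of the auditor's transition. There is an additional \emph{penalty} of $1$ if $p_i=x_i=\#$. This is a problem with $r=1$, and every step costs more than $1$.

Intuitively, an algorithm must predict a valid transcript, because an adversary who follows its predictions profits from every error. An adversary who departs from them pays by granting a discount.

\begin{theorem}\label{thm:prediction}
For the prediction problem, with the convention $1/\infty=0$:
\begin{enumerate}
\item[(i)] no online algorithm has ratio below $c$;
\item[(ii)] every clocked algorithm with horizon $T\ge1$ has ratio $c+\Omega(1/N(T))$;
\item[(iii)] for every $s\ge1$, a regular algorithm with horizon $2\Lambda(s)$ is $(c+1/N(s))$-competitive.
\end{enumerate}
\end{theorem}
\begin{proof}
For an input of length $n$, let $\Gamma\ge0$ be the largest gain of an auditor walk from the idle state. An offline solution can mispredict the first letter, keep the discount forever, and avoid all penalties. Hence
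\begin{equation}\label{eq:opt}
Bn-\Gamma\le\OPT\le Bn-\Gamma+(c-1)B.
\end{equation}
Let $P$ be the number of penalties of the algorithm. If it is never surprised, it pays at least $cBn-\Gamma+P$, and so
\begin{equation}\label{eq:excess}
\ALG-c\cdot\OPT\ge(c-1)\Gamma+P-O(1).
\end{equation}
The adversary that always plays $x_i=p_i$ proves (i).

\subparagraph*{The Lower Bound.}
For (ii), assume that $h=h_T$ is finite. The adversary starts with $x_1=p_1$ and then plays in phases. Let $x$ be the input so far, and consider $xh$ and $x\#h$. The word $h$ contains at least $T+1$ consecutive ones followed by a separator. At the time when $xh$ presents this separator, $x\#h$ presents a $1$. In both cases the last $T$ inputs are all ones, so the predictions are equal. Thus in one of the two continuations, the algorithm mispredicts a letter of $h$ other than the first.

The adversary follows that continuation up to the first such misprediction, plays the predicted letter there, and ends the phase. There is no surprise. If the last letter is $\#$, the algorithm pays a penalty. Otherwise (A3) gives an audit of positive gain inside the phase. After $m$ phases we have $\Gamma+P\ge m$ and $n\le1+m(N(T)+1)$. By \eqref{eq:opt} and \eqref{eq:excess}, the ratio is at least
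\[
c+\frac{\min\{1,c-1\}}{B(N(T)+1)}.
\]

\subparagraph*{The Algorithm.}
For (iii), put $h=h_s$ and $\Lambda=\Lambda(s)$. Let $u$ consist of the last $\Lambda$ inputs, with everything before the last $\#$ removed if there is one. Predict $a$ if $ua$ is a factor of $h$, and predict $\#$ if no such $a$ exists. Use discount mode exactly when one of the previous $\Lambda$ steps was a surprise, and keep the auditor idle. This is feasible. Recomputing the last $\Lambda$ predictions needs horizon $2\Lambda$.

If $u$ occurs in $h$, then it starts with $\#$ or contains a complete block. Hence it occurs only once if $h$ is finite, and all its occurrences have the same continuation if $h=w$. So the prediction is well defined. By induction on the length of an interval, we also obtain:
\begin{quote}
$(\dagger)$ If an interval of steps contains no surprise, and no $\#$ after its first step, then its inputs form a factor of $h$.
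\end{quote}

\subparagraph*{The Analysis.}
Let $d$ be the number of discounted steps. By (A1) and $(\dagger)$, a surprise-free interval inside an audit meets at most two blocks of $h$, so its length is at most $\Lambda$. An audit without surprises therefore gains at most $0$ if it is finished, and at most $G\Lambda$ otherwise. Only the last audit can be unfinished.

In every other audit, each step is within distance $\Lambda$ of a surprise. The union of the intervals $(t,t+\Lambda]$ over all surprises $t$ has at most $d+\Lambda$ elements, and three translates of it cover all these steps. Thus $\Gamma\le3Gd+4G\Lambda$.

Consider a penalty at any $\#$ other than the first. If a surprise occurred since the previous $\#$, charge the penalty to it. There are at most $d$ such charges, since the step after a surprise is discounted. Otherwise the inputs from the previous $\#$ up to the preceding step form a prefix of $h$. As the prediction is $\#$, they form all of $h$. Hence $P\le d+n/N(s)+1$. Altogether,
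\[
\ALG-c\cdot\OPT\le c\Gamma+P-(c-1)Bd\le n/N(s)+4cG\Lambda+1.
\]
Since $\OPT\ge n$, claim (iii) follows.
\end{proof}

\subsection{A Gap for Regular Time-Local Algorithms}

We show that a regular algorithm whose ratio is very close to $c$ can be repaired to have ratio $c$. The repair replaces its window from time to time by a more convenient one. To choose these times, we use a version of Krieger's marker lemma~\cite{Krieger}.

\begin{lemma}\label{lem:markers}
Fix $X$. For every $L\ge2$ there are $R=O(L^3)$ and a shift-invariant rule for marking times with the following properties. Whether $t$ is marked depends only on $x_{t-2R},\dots,x_t$. Marked times are positive and at least $L$ apart. If no time strictly between $t_1$ and $t$ is marked, then $x_{t_1+1}\cdots x_{t-R-L}$ has a period smaller than $L$.
\end{lemma}
\begin{proof}
Call $j$ \emph{aperiodic} if $x_{j-2L+1}\cdots x_j$ has no period smaller than $L$. Join two aperiodic positions if their distance is less than $L$. This graph has degree below $2L$ and is properly colored by these words. From a proper $k$-coloring of a graph of maximum degree $\Delta$, a maximal independent set can be computed in $O(\Delta^2+\log^*k)$ rounds~\cite{Linial}. So we obtain such a set in which membership of $j$ depends only on inputs within a distance $R$, where $L\le R=O(L^3)$. Mark $j+R$ for each member $j$.

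If no time in $(t_1,t)$ is marked, then by maximality no position in $[t_1,t-R-L]$ is aperiodic. The words at consecutive positions overlap in $2L-1$ letters. A word of length at least $p+p'$ with periods $p,p'$ has period $\gcd(p,p')$~\cite{FW}. Hence all these words have the same least period, which is a period of their union.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(a)]
Scale the costs so that $c$ times each arc cost is also an integer. Let $A$ be a $(c+\delta)$-competitive regular algorithm with horizon $T\ge2$, where $\delta=T^{-K}$. For large enough $K$, we construct a $c$-competitive regular algorithm.

Put $L=T+r$. The \emph{window} consists of the last $L$ inputs, and determines the state and the next output of $A$. A \emph{play} is a walk $\pi$ from the initial state. Its \emph{excess} is the cost of $A$ on the input read by $\pi$, minus $c\cdot\cost(\pi)$. Its \emph{end} is the pair $(u,q)$ of the final window and the final state of $\pi$. Ends are the vertices of the dual de Bruijn graph of~\cite{PPR}.

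\subparagraph*{Short Plays Have Small Excess.}
A closed walk of length $m$ in this graph can be repeated forever, so its excess is at most $\delta Wm$. By integrality, its excess is at most $0$ when $m<1/(\delta W)$.

Consider a play of length less than $1/(\delta W)-|Q|$. Apart from fewer than $|Q|$ arcs, it consists of at most $|Q|$ pieces, each inside a strongly connected component of the state graph. Close a piece with at most $|Q|$ arcs and repeat it. This yields a closed walk in the de Bruijn graph, on which $A$ pays the same as on the piece after its first $L$ steps. Hence each piece, and the whole play, has excess $O(L)$.

\subparagraph*{Signatures.}
Let $\Phi_m(u,q)$ be the largest excess of a play of length at most $m$ with end $(u,q)$, or $-\infty$ if there is none. Every end is reached by a play of length at most $L+|Q|$, so finite values are at least $-O(L)$. The \emph{$m$-signature} of $u$ consists of the state of $A$ at $u$ and the vector $\Phi_m(u,\cdot)$. For $m<1/(\delta W)-|Q|$, all signatures lie in a fixed set of size $Z=O(L^{|Q|})$.

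Take $R$ from Lemma~\ref{lem:markers} and put $\Delta=R+2L+L|Q|$. Choose $K$, independently of $T$, so that $(Z+1)\Delta+|Q|<T^K/W$. The set of signatures with index at most $m$ grows with $m$. So for some $m\le Z\Delta$, it is the same for $m$ and $m+\Delta$. For every window $u$ we can then fix a window $u^*$ at which $A$ has the same state, and such that
\begin{equation}\label{eq:replace}
\Phi_m(u^*,q)\ge\Phi_{m+\Delta}(u,q)\qquad\text{for all }q.
\end{equation}

\subparagraph*{The Repaired Algorithm.}
Algorithm $A'$ simulates $A$. At each marked time it replaces the simulated window $u$ by $u^*$, and then continues to feed in the real inputs. After $L$ steps the simulated window is the real one again. Thus $A'$ is regular, with horizon at most $2R+2L$. Replacement preserves the state, so $A'$ pays exactly the simulated costs.

Fix a play $\pi$. We claim that the excess of $A'$ against $\pi$ at time $t$ is at most $\Phi_{m+\Delta}(u,q)$, where $u$ is the simulated window before any replacement at $t$, and $q$ is the state of $\pi$. Let $t_1<t$ be the previous marked time. By induction and \eqref{eq:replace}, some play of length at most $m$ ends in the replaced window and the state of $\pi$ at $t_1$, and has at least the excess of $A'$ at $t_1$. If there is no such marked time, take $t_1=0$ and the empty play.

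Append steps $t_1+1,\dots,t$ of $\pi$ to this play. Between times $t_1+L$ and $t-R-L$, it visits fewer than $L|Q|$ distinct vertices, by Lemma~\ref{lem:markers}. We repeatedly delete closed walks of length at most $L|Q|$ from this part, which cannot decrease the excess. At most $\Delta$ appended steps remain, and the claim follows.

The excess of $A'$ is therefore $O(L)$ against every play, so $A'$ is $c$-competitive.
\end{proof}

\section{Local Graph Algorithms on Cycles}

\subsection{The Guessing Problem}\label{sec:guess}

In the spatial setting the roles are reversed: the adversary writes the transcript and the algorithm audits it.

Fix a machine and a rational $c>1$, and let $B=G/(c-1)$. The input alphabet is $\Sigma$, with $\#$ split into three letters $\#_0,\#_1,\#_*$ that the auditor treats alike. A node outputs either \emph{pass} or a pair $(q_i,b_i)$ consisting of an auditor state and a bit. The cost at node $i$ is infinite except in two cases.
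\begin{itemize}
\item Nodes $i-1$ and $i$ both pass, and $x_i\ne\#_*$. The cost is $B$.
\item Both output pairs, $(q_{i-1},x_i,q_i)$ is a transition, and $b_i=b_{i-1}$ unless $x_i$ is a head. The cost is $cB$ minus the gain, plus a penalty of $1$ if $x_i=\#_{1-b_{i-1}}$.
\end{itemize}
Every input is feasible, and $\OPT\ge Bn$, with equality if $\#_*$ does not occur.

\begin{theorem}\label{thm:guessing}
If $N(s)>n$, a deterministic algorithm finds a $c$-approximation for the guessing problem in $O(s)$ rounds. If $T\ge1$ and $N(T)\le n/2$, every $T$-round algorithm fails with probability at least $1/3$ on some input.
\end{theorem}
\begin{proof}
Put $\Lambda=\Lambda(s)$. We describe a shift-invariant rule of radius $O(\Lambda)$ on the periodic unrolling of the cycle. Call an interval of at most $\Lambda$ nodes a \emph{candidate} if a finished audit of positive gain reads it. Order intervals by right endpoint, and then by left endpoint. Select each candidate that precedes all other candidates that it meets. The selected intervals are disjoint. On each of them the nodes output a canonical audit of positive gain, and elsewhere the auditor is idle.

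Split the input before every head. If a piece has length at most $\Lambda$ and is followed by $\#_b$ with $b\in\{0,1\}$, its nodes output the bit $b$. All other nodes output the bit $0$.

An \emph{epoch} runs from one $\#$ to just before the next, so its length is less than $N(s)$. An epoch followed by a penalty ends in a piece longer than $\Lambda$, and hence is not a prefix of $h_s$. By (A3) it contains a candidate. By (A1) candidates do not cross epochs, so its first candidate is selected. Thus gains cover all penalties, and the cost is at most $cBn\le c\cdot\OPT$.

For the lower bound, fix the identifiers. Consider the three inputs $h_T\,\#_b\,\#_0\cdots\#_0$ of length $n$, where $b\in\{0,1,*\}$ and $h_T$ starts with $\#_0$. They differ at one node, whose distance from the last head of $h_T$ exceeds $T$. So the output at this head has the same distribution on all three inputs.

If this head passes, then for $b=*$ the solution is infeasible. If it outputs a pair with bit $b'$, then for $b=1-b'$ a feasible solution consists of pairs and pays a penalty. Every epoch is a prefix of $w$, so the total gain is at most $0$. The cost then exceeds $cBn=c\cdot\OPT$. Each output therefore fails on one of the three inputs.
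\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:undecidable} and~\ref{thm:hierarchy}]
Apply Theorems~\ref{thm:prediction} and~\ref{thm:guessing} to the machines of Lemma~\ref{lem:machines}. If $N(s)=\Theta(s^\kappa)$, we obtain the trade-off $c+\Theta(T^{-\kappa})$ and the round complexity $\Theta(n^{1/\kappa})$. If $N(s)=\infty$ for some $s$, we obtain ratio $c$ with constant horizon and in constantly many rounds. In both cases the infimum of the online ratios is $c$. Halting of two-counter programs started at zero is undecidable~\cite{Minsky}, which completes the proof.
\end{proof}

\subsection{Cut Algorithms}

From now on we consider an arbitrary problem on cycles. We delete all arcs that lie on no cycle of the state graph, so every walk stays in one strongly connected component. Let $M(u)_{pq}$ be the least cost of a walk from $p$ to $q$ that reads $u$. Then $M(uv)$ is the min-plus product of $M(u)$ and $M(v)$. The \emph{support} of $u$ is the relation $\{(p,q):M(u)_{pq}<\infty\}$.

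\begin{lemma}\label{lem:closing}
One can compute $C_0$ such that, for admissible $n$, every nonempty walk of length at most $n-C_0$ extends to a closed walk of length $n$. If the walk contains a cycle of cost zero, the extension can be chosen to cost at most $C_1:=WC_0$.
\end{lemma}
\begin{proof}
Let $d$ be the greatest common divisor of the cycle lengths in the component. It divides $n$. Every state of the component lies on closed walks of all lengths that are multiples of $d$ and at least some computable $C$. Close the given walk with at most $2|Q|$ arcs, passing through a zero-cost cycle if there is one. Insert copies of this cycle as long as at least $C$ steps remain afterwards. Fill the remainder with one closed walk. We can take $C_0=C+3|Q|$.
\end{proof}

A \emph{$D$-cut algorithm} splits the cycle into \emph{segments} of length $D$ or $D+1$. It assigns a state to each cut as a fixed function of the inputs in the four nearest segments, two on each side. Inside each segment it uses a cheapest walk between the assigned states. Its \emph{ratio} is the least $c\ge1$ for which it is a $c$-approximation on every cyclic sequence of segments, or $\infty$ if there is none.

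A cut algorithm runs in $O(\log^*n)$ rounds. Indeed, a maximal independent set in the $D^2$-th power of the cycle~\cite{Linial} gives intervals of length at least $D^2$, which can be split into segments. Cycles of constant length are solved optimally.

It is decidable whether the ratio is at most a rational $c$. As in~\cite{PPR}, form a finite graph whose vertices consist of four consecutive segments and a state $q$ at their middle cut. An arc advances over a segment $u$ to a state $q'$ with $M(u)_{qq'}<\infty$. Its weight is the cost of the algorithm on $u$ minus $cM(u)_{qq'}$. The ratio is at most $c$ exactly when no cycle has positive, possibly infinite, weight.

\subsection{A Gap for Deterministic Distributed Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
Let $K=2|Q|^2+5$. Suppose that a deterministic $c$-approximation algorithm $A$ takes fewer than $n^{1/K}$ rounds for some sufficiently large admissible $n$. Put $T=\lceil n^{1/K}\rceil+r$. We construct a $2T$-cut algorithm with ratio at most $c$.

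Let $\mathcal R$ contain one representative for each matrix $M(u)$ with $|u|\in\{2T,2T+1\}$. Then $|\mathcal R|=O(T^{|Q|^2})$. A \emph{chunk} is a list of $2T$ distinct identifiers. Placing a chunk $I$ symmetrically around the boundary between $u,v\in\mathcal R$ determines the state $g_I(u,v)$ of $A$ there.

A \emph{group} is a list $I_1,\dots,I_m$ of disjoint chunks, where $m=O(T^{|Q|^2+1})$ is fixed below. A \emph{history} of this group consists of words $u_0,\dots,u_t\in\mathcal R$ with $t\ge1$, indices $j_1<\dots<j_t$, and states $q_0,\dots,q_{t+1}$ such that every $M(u_i)_{q_iq_{i+1}}$ is finite. Put $p_i=g_{I_{j_i}}(u_{i-1},u_i)$. The \emph{end} of the history is $(p_t,u_t,q_t)$, and its \emph{excess} is
\[
\sum_{i=1}^{t-1}\bigl(M(u_i)_{p_ip_{i+1}}-cM(u_i)_{q_iq_{i+1}}\bigr).
\]
Call a group \emph{bad} if it has a history of excess greater than $E=cW(4T+2+|Q|)+1$.

\subparagraph*{Some Group Is Not Bad.}
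There are at least $|Q|n$ disjoint groups. If all were bad, then $n$ of them would have bad histories whose states $q_i$ lie in the same component. Concatenate the walks of as many of these histories as fit into length $n-C_0$, with connecting walks of at most $|Q|$ arcs. This uses $\Omega(n/(mT))$ histories. Close the walk by Lemma~\ref{lem:closing} at cost $O(mT)$. Place the chunks at their boundaries, and give unused identifiers to the other nodes.

Each history contributes at least $1$ to the cost of $A$ minus $c$ times the cost of this walk, even after accounting for its two outer words and its connecting walk. Since $(mT)^2=o(n)$, the total is positive, a contradiction.

\subparagraph*{One Chunk Can Be Reused Forever.}
Fix a group that is not bad. Let $\Phi_j(p,u,q)$ be the largest excess of a history with end $(p,u,q)$ and indices at most $j$. Keeping only the last two words of a history gives excess zero. So each value is $-\infty$ or lies in $[0,E]$, and finite values have a fixed denominator. The $|Q|^2|\mathcal R|$ values are nondecreasing in $j$, and hence change $O(T^{|Q|^2+1})$ times in total. We choose $m$ larger than this bound. Then $\Phi_j=\Phi_{j-1}$ for some $j$.

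At every cut, apply $g=g_{I_j}$ to the representatives of the two adjacent segments. Consider any closed walk, three consecutive representatives $u^-,u,u^+$, and the states $q,q'$ of the walk before and after $u$. Put $p=g(u^-,u)$ and $p'=g(u,u^+)$. The value $\Phi_j(p,u,q)$ is finite, and it is attained by a history with indices below $j$. Change the last state of that history to $q'$, and extend it with $u^+$ and $I_j$. This gives
\[
\Phi_j(p',u^+,q')\ge\Phi_j(p,u,q)+M(u)_{pp'}-cM(u)_{qq'}.
\]
Summing around the cycle shows that the ratio is at most $c$.
\end{proof}

\section{Automated Synthesis Away from the Critical Ratio}

\subsection{Overview of the Approach}

Theorem~\ref{thm:critical} follows from a speed-up theorem with a computable bound on the segment length.

\begin{theorem}\label{thm:speedup}
Given a problem and rationals $c\ge1$ and $\varepsilon>0$, one can compute $D$ with the following property. If a randomized algorithm finds $c$-approximations in $o(n)$ rounds along an infinite sequence of admissible $n$, then some $D$-cut algorithm has ratio at most $c+\varepsilon$.
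\end{theorem}

We pump the input near each cut and record the state that the given algorithm chooses there. If the optimum pays little near the cut, we can make pumping preserve the relevant costs exactly. If it pays a lot, we can afford a detour to the recorded state. Each cut chooses its own meaning of ``little'' so that no intermediate case arises. In regions where the optimum pays at a positive rate, the cost of pumping is made negligible by scaling up the whole region.

\subsection{Scaling Long Words}

A word $u$ \emph{has error $E$} if for every integer $\lambda\ge1$ there is a word $u'$ with the same support such that
\[
\lambda(|u|-E)\le|u'|\le\lambda|u|
\qquad\text{and}\qquad
|M(u')_{pq}-\lambda M(u)_{pq}|\le\lambda E
\]
for all $(p,q)$ in the support. Every word has error $W|u|$, witnessed by $u'=u$. Errors add under concatenation.

\begin{lemma}\label{lem:scaling}
For every rational $\theta\in(0,1]$ one can compute $C$ such that every word $u$ has error $\theta|u|+C$.
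\end{lemma}
\begin{proof}
We first treat a special case. Let $S$ be an idempotent support, so $S$ is transitive. Let $f_1,\dots,f_k$ have length at most $2\gamma$, and let each be a product of at least two words of support $S$ and length at most $\beta$. We claim that $f_1\cdots f_k$ has error
\begin{equation}\label{eq:groups}
2W\beta k+2W|Q|\gamma,
\end{equation}
witnessed by $f_1^\lambda\cdots f_k^\lambda$.

Write $p\sim q$ if $(p,q),(q,p)\in S$. Fix a class of this partial equivalence and a word $f=f_i$. Let $\mu$ be the least entry of $M(f)$ with both states in the class. Rerouting the first and last factor of $f$ shows that all these entries lie in $[\mu,\mu+2W\beta]$. A walk on $f^\lambda$ between states of the class is in the class after every copy of $f$. Hence $|M(f^\lambda)_{pq}-\lambda M(f)_{pq}|\le2W\beta\lambda$ for $p\sim q$. For other pairs in $S$, the difference is at most $2W\gamma\lambda$.

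Both products minimize over the same sequences $p_0,\dots,p_k$ with $(p_{i-1},p_i)\in S$. If $p_{i-1}\not\sim p_i$, then $p_{i-1}$ never occurs again. This happens at most $|Q|$ times, which proves \eqref{eq:groups}.

Now we use Simon's theorem~\cite{Simon}. For a morphism into a finite semigroup of size $m$, every nonempty word has a factorization tree of height at most $9m$, with letters as leaves, in which every inner node has either two children or children that all have the same idempotent image. We apply it to supports and prove the lemma, for all $\theta$, by induction on the height. Leaves and binary nodes are immediate.

Consider a node $u=e_1\cdots e_t$ of the remaining kind. Put $\eta=\theta/(7W|Q|)$. By induction, each $e_i$ has error $\eta|e_i|+C'$ for a computable $C'\ge1$. Let $\beta_j=2^jC'/\eta$, and let $\nu_j$ be the number of factors longer than $\beta_j$. Since $\sum_{j\ge0}\beta_j\nu_j\le2|u|$, some $j\le2/\eta^2$ satisfies $\beta_j\nu_j\le\eta^2|u|$. Put $\beta=\beta_j$ and $\gamma=\beta/\eta$.

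The factors longer than $\beta$ have total error at most $2\eta|u|$. The others form at most $\nu_j+1$ runs. Split each run greedily into groups of length in $[\gamma,2\gamma]$ and a remainder shorter than $\gamma$. By \eqref{eq:groups} and the trivial bound for remainders, $u$ has error
\[
2\eta|u|+2W\beta|u|/\gamma+3W|Q|\gamma(\nu_j+1)\le\theta|u|+3W|Q|\gamma.
\]
The last term has a computable bound independent of $u$.
\end{proof}

\subsection{Extracting States from a Sublinear Algorithm}

Assume the hypothesis of Theorem~\ref{thm:speedup}. Let $T=T(n)$ be at least the running time plus $r$, with $T\to\infty$ and $T=o(n)$. All limits are taken along the given sequence of $n$.

\subparagraph*{Joints.}
The \emph{$P$-type} of $u$ is $M(u)$ with every finite entry above $P$ replaced by $P$. The types of $u$ and $v$ determine that of $uv$, and there are at most $L(P)=(P+2)^{|Q|^2}$ types. A word $a$ of length $L(P)$ has two prefixes of the same type. By repeating the factor between them we obtain, for large $n$, a word $\hat a$ with the same $P$-type and length in $[T,T+L(P)]$.

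A \emph{joint of precision $P$} is a word $ab$ with $|a|=|b|=L(P)$. Its \emph{center} is the boundary between $a$ and $b$. \emph{Stretching} replaces it by $\hat a\hat b$. On each half, stretching preserves the support and all entries smaller than $P$. A joint of precision $1$ is \emph{short}, and its length is $\ell=2L(1)$. We use finitely many precisions, including $1$, and hence a finite set $\mathcal J$ of joints.

\begin{lemma}\label{lem:anchors}
After passing to a subsequence of $n$, we can assign to each joint a state, its \emph{anchor}, such that the following holds for every fixed $m$ and all large $n$. Every cyclic input of length $n$ with at most $m$ designated disjoint stretched joints has a $c$-approximation that is at the anchor at the center of each of them.
\end{lemma}
\begin{proof}
Take $\lfloor n/(2T)\rfloor$ disjoint chunks of $2T$ identifiers, and attach the random bits to the identifiers. Placing a chunk around the center of each possible stretched joint defines a random map $\mathcal J\to Q$. These maps are independent, and each takes some value with probability at least $\rho=|Q|^{-|\mathcal J|}$.

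Along a subsequence, one map $g$ is such a value for a number of chunks that tends to infinity. Let $g$ define the anchors. Place distinct such chunks at the designated joints, and give unused identifiers to the other nodes. With probability at least $\rho^m$, the algorithm passes through all anchors. For large $n$, this exceeds its failure probability.
\end{proof}

A \emph{marked word} $x$ has at least two designated disjoint joints, and it begins and ends with one. Let $F(x)$ be the least cost of a walk from the first center to the last that passes through all anchors. Let $\hat x$ be $x$ with all joints stretched, and define $F(\hat x)$ in the same way. Note that $F$ is additive at anchors.

Complete $\hat x$ to any cyclic input of length $n$. This input is feasible, so Lemma~\ref{lem:anchors} shows that $F(\hat x)$ is finite. Stretching preserves supports, so $F(x)$ is finite too. Thus $F(x)$ is at most $W$ times the distance between the outer centers.

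\begin{lemma}\label{lem:sparse}
Let a walk $\pi$ read a marked word $x$. If on each joint $\pi$ pays less than its precision, then $F(\hat x)\le c(\cost(\pi)+C_1)$ for all large $n$.
\end{lemma}
\begin{proof}
Some walk of cost at most $\cost(\pi)$ reads $\hat x$. Its length is $o(n)$ and tends to infinity, so it contains a zero-cost cycle. Apply Lemmas~\ref{lem:closing} and~\ref{lem:anchors}.
\end{proof}

\begin{lemma}\label{lem:dense}
From the problem, $c$, and a rational $\eta>0$ alone, one can compute $C_2$ with the following property. If a marked word $x$ has exactly two joints, both short, then every walk $\pi$ that reads $x$ satisfies $F(x)\le c\cdot\cost(\pi)+\eta|x|+C_2$.
\end{lemma}
\begin{proof}
Let $u$ be the word between the joints. If it is empty, then $F(x)\le W\ell$. Otherwise let $E=\theta|u|+C$ be its error from Lemma~\ref{lem:scaling}. Stretch the joints, and replace $u$ by its scaled word $u'$ for
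\[
\lambda=\lfloor(n-4T-2\ell-C_0)/|u|\rfloor.
\]
The result has length between $n-\lambda E-O(T)$ and $n-C_0$. It is read by a walk of cost at most $\lambda(\cost(\pi)+E)+O(T)$. Closing this walk gives a cyclic input of length $n$ with
\[
\OPT\le\lambda\bigl(\cost(\pi)+(W+1)E\bigr)+O(T).
\]
Take the solution from Lemma~\ref{lem:anchors}, and suppose that it crosses $u'$ from $p$ to $q$. Its cost is at least $\lambda(M(u)_{pq}-E)$. Since supports are preserved, $F(x)\le M(u)_{pq}+W\ell$. Divide by $\lambda$ and let $n\to\infty$ with $x$ fixed. As $T/\lambda\to0$, we get
\[
F(x)\le c\cdot\cost(\pi)+(cW+c+1)E+W\ell.
\]
It remains to choose $\theta\le\eta/(cW+c+1)$.
\end{proof}

\subsection{The Cut Algorithm and Its Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:speedup}]
Put $\eta=\varepsilon/(\ell+4)$, take $C_2$ from Lemma~\ref{lem:dense}, and let
\[
C_3=8\eta\ell+2C_2+cC_1+2W\ell,\qquad\tau=4|Q|^2.
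\]
Starting from $K_0=1$, define for $0\le i\le\tau$
\[
P_i=\lfloor c(3K_i+C_1)\rfloor+1,\qquad L_i=L(P_i),\qquad
K_{i+1}=K_i+\lceil(2WL_i+C_3)/\eta\rceil.
\]
Set $D=2L_\tau+(K_\tau+2)\ell$. All these numbers are computable. Apply Lemma~\ref{lem:anchors} to the precisions $1,P_0,\dots,P_\tau$.

\subparagraph*{The Algorithm.}
The matrices of the four segments nearest to a cut have $\tau$ entries in total. So for some $i\le\tau$, none of them lies in $[K_i,K_{i+1})$. The least such $i$ is the \emph{level} of the cut. We assign to the cut the anchor of the joint of precision $P_i$ centered there. Joints of different cuts are disjoint.

\subparagraph*{Light and Heavy Cuts.}
Fix a cyclic sequence of segments. By repeating it, we may assume that it has at least four segments. Let $\pi$ be an optimal closed walk, and write $\pi[x]$ for its cost on a portion $x$. On each segment, this cost is an entry of the segment's matrix.

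A cut of level $i$ is \emph{light} if $\pi$ pays less than $K_i$ on each of its four nearest segments. Otherwise it is \emph{heavy}, and $\pi$ pays at least $K_{i+1}$ on one of them. Each segment is among the nearest four for four cuts. Writing $i$ for the level of a heavy cut, we get
\begin{equation}\label{eq:heavy}
\sum_{\text{heavy cuts}}(2WL_i+C_3)\le\eta\sum_{\text{heavy cuts}}K_{i+1}\le4\eta\cdot\OPT.
\end{equation}

\subparagraph*{Runs of Light Cuts.}
Let $x$ be a marked portion of the unrolled cycle in which all cuts are light. Suppose that its joints are those of its cuts, together with possibly a short joint at either end on which $\pi$ pays zero. We claim that
\begin{equation}\label{eq:light}
F(x)\le c(\pi[x]+C_1)+W\ell.
\end{equation}
On the joint of a light cut of level $i$, the walk pays less than $2K_i<P_i$. So Lemma~\ref{lem:sparse} gives $F(\hat x)\le c(\pi[x]+C_1)$.

To undo the stretching, consider two consecutive joints, one of which belongs to a cut of level $i$. The portion that they span lies within three of the four segments nearest to this cut, so $\pi$ pays less than $3K_i$ there. By Lemma~\ref{lem:sparse} applied to this portion alone, a cheapest stretched walk between the two anchors costs less than $P_i$. Hence its part on the stretched half of this cut's joint can be moved to the original half at no extra cost. Doing the same for a short joint at an end of $x$ costs at most $W\ell/2$. This proves \eqref{eq:light}.

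If all cuts are light, let $x$ go $k$ times around the cycle. Then $k\cdot\ALG\le c((k+1)\OPT+C_1)+W\ell$. Letting $k\to\infty$ gives $\ALG\le c\cdot\OPT$.

\subparagraph*{Between Heavy Cuts.}
Otherwise, consider consecutive heavy cuts of levels $i$ and $j$, possibly the same cut. Let $z$ be the word strictly between their joints. We bound the cost of the algorithm by forcing it through additional anchors, which cannot lower that cost.

Designate the first and last $\ell$ letters of $z$ as short joints $J_1$ and $J_4$. Connecting their anchors to those of the heavy cuts costs at most $W(L_i+L_j+\ell)$. Call a factor of length $\ell$ between $J_1$ and $J_4$ \emph{free} if $\pi$ pays zero on it.

Suppose that $z$ contains a cut. Then the first segment after the left heavy cut is adjacent to a light cut, so $\pi$ pays less than $K_\tau$ on it. This segment has at least $K_\tau\ell$ consecutive letters between $J_1$ and the joint of the light cut. Thus a free factor precedes the joints of all cuts in $z$. By symmetry, another one follows them.

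\begin{description}
\item[Case 1.] There are two disjoint free factors. Designate the leftmost and rightmost free factors as short joints $J_2$ and $J_3$. The portion from $J_2$ to $J_3$ contains all cuts of $z$ and satisfies \eqref{eq:light}. Let $x$ be the portion from $J_1$ to $J_2$, or from $J_3$ to $J_4$. Any $\ell$ consecutive letters between its joints cost $\pi$ at least $1$. Hence $|x|\le\ell(\pi[x]+4)$, and Lemma~\ref{lem:dense} gives
\begin{equation}\label{eq:dense}
F(x)\le(c+\eta\ell)\pi[x]+4\eta\ell+C_2.
\end{equation}
The three portions overlap only in $J_2$ and $J_3$, where $\pi$ pays zero.

\item[Case 2.] There are no two disjoint free factors. Then $z$ contains no cut, and $|z|\le\ell(\pi[z]+4)$. So \eqref{eq:dense} holds for $x=z$.
\end{description}

In both cases, the algorithm pays at most $(c+\eta\ell)\pi[z]+W(L_i+L_j)+C_3$ between the two heavy cuts. Summing and using \eqref{eq:heavy}, we obtain
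\[
\ALG\le(c+\eta\ell+4\eta)\OPT=(c+\varepsilon)\OPT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Let $c^*$ be the infimum of the ratios of all cut algorithms. This gives (a). If $c<c^*$, choose rationals $c'\ge c$ and $\varepsilon>0$ with $c'+\varepsilon<c^*$. By Theorem~\ref{thm:speedup}, no $c'$-approximation algorithm takes $o(n)$ rounds along an infinite sequence of admissible lengths. This gives (b).

For (c), run two searches in parallel. The first enumerates all cut algorithms and stops when one has ratio at most $c$. The second computes, for $\varepsilon=1,1/2,1/3,\dots$, the number $D$ of Theorem~\ref{thm:speedup}. It stops when none of the finitely many $D$-cut algorithms has ratio at most $c+\varepsilon$.

If $c>c^*$, the first search stops and supplies the algorithm, while the second never stops, by (a) and Theorem~\ref{thm:speedup}. If $c<c^*$, only the second search stops.
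\end{proof}

\section{Conclusions}

Combining inputs with additive costs makes locality undecidable and creates dense polynomial hierarchies, in time as well as in space. On cycles, automated synthesis nevertheless separates $O(\log^*n)$ from linear complexity at every rational ratio except possibly the critical one.

Several questions remain. Our hard instances use infinite transition costs, so they are not metrical task systems. Theorem~\ref{thm:critical} does not separate $O(1)$ from $\Theta(\log^*n)$ rounds, and its proof uses lookahead. We do not know whether $\lim_{T\to\infty}c_\Pi(T)$ can be approximated for every problem with infinite costs. We also leave open whether the gaps of Theorem~\ref{thm:gap} extend to clocked or randomized algorithms.

\end{document}
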